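# How Far Can Gradient Norms Tune Muon? Sharp Lower Bounds for Adaptive Orthogonal Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGO scales Muon's orthogonalized update by a stepsize computed from gradient norms. Its guarantees hold for every matrix norm, and it is implemented with the Frobenius norm. We show that the norm decides how far these guarantees can be improved. On large matrices with exact gradients, every deterministic Frobenius-based rule with constant momentum is dominated in the worst case by Muon with one constant stepsize. This holds up to a factor $1-o(1)$, simultaneously over any fixed range of smoothness constants and initial gaps. We also find the sharp cost at finite rank $r$. An unknown gap multiplies the iteration complexity of the best deterministic Frobenius-based rule by $\Theta(\sqrt r/\log r)$, and an unknown horizon $T\le\bar T$ multiplies it by $\Theta(\min\{\sqrt r,\log\bar T\})$. The nuclear norm pays neither cost. Finally, for rank-free stochastic guarantees that are convex in the problem constants, choosing among finitely many schedules in hindsight is no better than drawing one at random before training.

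## 1 Introduction

The Muon optimizer [9] discards the singular values of the momentum and moves a weight matrix along the remaining orthogonal factor. The length of the step must therefore come from somewhere else. Zhang, Liu and Schaeffer [19] obtain it from accumulated gradient norms, in an algorithm called AdaGO. How much can such norms reveal about the right step length?

Let $\Theta\in\mathbb R^{m\times n}$ with $r:=m\le n$. For a matrix with compact singular value decomposition $M=U\Sigma V^T$, write $\operatorname{Orth}(M)=UV^T$, and set $\operatorname{Orth}(0)=0$. Starting from $\Theta_0=M_0=0$, we study
$$
M_t=\mu_tM_{t-1}+(1-\mu_t)G_t,\qquad \Theta_t=\Theta_{t-1}-\alpha_t\operatorname{Orth}(M_t). \tag{1}
$$
Here $\alpha_t\ge0$, $\mu_t\in[0,1)$, and $G_t$ is an exact or stochastic gradient of the loss $\mathcal L$ at $\Theta_{t-1}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. As in [19], performance is measured by
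$$
A_T:=\frac1T\sum_{t=1}^T\|\nabla\mathcal L(\Theta_{t-1})\|_* .
$$

With exact gradients, smoothness constant $L$ and initial gap $\Delta$, the proof of [19, Theorem 3.4] gives
$$
A_T\le(1+o(1))\,\frac{\Delta+L/2}{\sqrt T}. \tag{2}
$$
The exponent of $T$ is optimal. However, the constant stepsize $T^{-1/2}$ also achieves (2), while a tuned stepsize achieves $\sqrt{2L\Delta/T}$. Moreover, AdaGO needs $T$ in order to set its stepsize floor. One might hope that a better analysis, or a better formula, would remove these drawbacks. We show that with the Frobenius norm neither can be removed at a cost independent of the rank, and we determine the cost.

### 1.1 Related work

Besides AdaGO, the methods NAMO [20] and OptMuon-A [16] compute a scalar stepsize from Frobenius norms of gradients and momenta. Scaling by the nuclear norm instead gives classical spectral descent [2, 3]. Constant stepsizes are analyzed in [13], and warm-up is derived from a generalized smoothness condition in [12].

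The exponents in [19] match the oracle lower bounds of [1, 4], which have been extended to the spectral geometry in [8, 14, 17]. Those bounds allow tuning to the problem constants and are attained by tuned Muon, so they cannot distinguish between norms used for adaptation. Counterexamples for Muon on nonsmooth losses appear in [11].

The closest lower bound we know is that of Zhang and Lin [18]. They show that row-normalized Muon loses a dimension factor under every deterministic stepsize rule. Their loss comes from a distorted direction. Ours occurs with the exact Muon direction and comes from what the rule observes.

We borrow several ideas. Comparing an untuned method with the tuned rate is the price of adaptivity of Carmon and Hinder [5]. A logarithmic price for an unknown horizon is proved in [10] for the last iterate on convex Lipschitz problems. Fitting a smooth loss to a simulated run is standard [6, 18], as is the use of quadratic and Huber-type worst cases [7]. The minimax step in Theorem 3.6 follows Yao [15].

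### 1.2 Contributions and organization

We prove that, on large matrices, a deterministic Frobenius-based rule with constant momentum that attains (2) cannot improve on it, even by a constant factor. We then determine the best $Q$ for which a deterministic rule can guarantee $A_T^2\le QL\Delta/T$ with exact gradients. For $r\ge2$ the answer is as follows.

| The rule is tuned to | Nuclear norm | Frobenius norm |
|---|---|---|
| $L,\Delta,T$ | $\le2$ | $\le2$ |
| $L,T$, for large $T$ | $\le2$ | $\Theta(\sqrt r/\log r)$ |
| $L,\Delta$, for all $T\le\bar T$ | $\le2$ | $\Theta(\min\{\sqrt r,\log\bar T\})$ |
| $L$, for all $T$ | $\le2$ | $\Theta(\sqrt r)$ |

The entries "$\le2$" are classical. A final theorem treats stochastic gradients and rules with unrestricted information.

Section 2 defines the rules and gives one that is optimal in the second row. Section 3 states the results, and Section 4 lists what remains open. Appendix A gives a motivating example, and Appendices B–F contain the proofs.

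## 2 Norm-Based Rules and a Matching Algorithm

A rule is **based on the norm** $\|\cdot\|$ if $(\alpha_t,\mu_t)$ is a measurable function of the numbers
$$
\Big\|\sum_{s\le t}c_sG_s\Big\|,\qquad c\in\mathbb R^t .
$$
It may also depend on $m,n,T$ and any fixed tuning constants. A randomized rule uses an independent seed as well.

A Frobenius-based rule thus sees exactly the inner products $\langle G_s,G_{s'}\rangle$ with $s,s'\le t$. The class contains AdaGO as implemented, with any hyperparameters, as well as NAMO and OptMuon-A. It excludes rules that inspect loss values or $\operatorname{Orth}(M_t)$.

We scale each norm so that its maximum on $\{\|W\|_*=1\}$ is $1$, and denote its minimum there by $1/\rho$. Hence
$$
\|G\|\le\|G\|_*\le\rho\|G\|.
$$
The nuclear, Frobenius and spectral norms have $\rho=1$, $\sqrt r$ and $r$, respectively.

Like AdaGO, the following rule stores one scalar. It multiplies by the accumulated norms, whereas AdaGrad divides by them.

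> **Algorithm 1 (accumulated warm-up)**
>
> **Require:** $L$, $T$, and a norm with constant $\rho$
>
> 1. Set $v_0=0$ and $\Lambda=(1+\ln\rho)/2$
> 2. **For** $t=1,\dots,T$:
>    - $G_t\gets\nabla\mathcal L(\Theta_{t-1})$
>    - $v_t\gets v_{t-1}+\|G_t\|$
>    - $\Theta_t\gets\Theta_{t-1}-\frac{\Lambda v_t}{LT}\operatorname{Orth}(G_t)$

## 3 Convergence Analysis

We work under the assumptions of [19].

**Assumption 3.1.** For all $\Theta,\Theta'$, we have $\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta')\|_*\le L\|\Theta-\Theta'\|_2$.

**Assumption 3.2.** The gradient $G_t$ is computed from $\Theta_{t-1}$ and a fresh independent sample. At every point it is unbiased, and its mean squared Frobenius error is at most $\kappa^2/b_t$, where $b_t$ is the batch size.

The *gap* of $\mathcal L$ is $\mathcal L(0)-\min\mathcal L$. Let $\mathcal F(L,\Delta)$ be the set of losses that satisfy Assumption 3.1 and have gap at most $\Delta$. Gradients are exact until Theorem 3.6.

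By [19, Lemma B.1], Assumption 3.1 implies
$$
\mathcal L(\Theta+Z)\le\mathcal L(\Theta)+\langle\nabla\mathcal L(\Theta),Z\rangle+\tfrac L2\|Z\|_2^2 .
$$
Without momentum, summing this inequality gives
$$
\sum_{t=1}^\tau\Big(\alpha_t\|G_t\|_*-\frac L2\alpha_t^2\Big)\le\Delta\qquad\text{for every }\tau. \tag{3}
$$
Two standard guarantees follow:
$$
\alpha_t\equiv\epsilon\ \Longrightarrow\ A_T\le\frac{\Delta}{\epsilon T}+\frac{L\epsilon}2, \tag{4}
$$
$$
\alpha_t=\|G_t\|/L\ \Longrightarrow\ A_T^2\le\frac{2\rho L\Delta}T. \tag{5}
$$
For (5), each summand in (3) is at least $\|G_t\|_*^2/(2\rho L)$.

Our first theorem shows that Frobenius feedback does not improve on (4). It is proved in Appendix C.

**Theorem 3.3.** *Let $D\ge1$, $0<\delta<1/3$, $r\ge3D^4/\delta^2$ and $T\ge D^2/\delta^3$. For every deterministic Frobenius-based rule with constant momentum there is one $\epsilon>0$ with the following property. For all $L,\Delta\in[1,D]$, some convex $\mathcal L\in\mathcal F(L,\Delta)$ gives*
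$$
A_T\ge(1-3\delta)\Big(\frac{\Delta}{\epsilon T}+\frac{L\epsilon}2\Big).
$$
*For randomized rules, the same holds for $\mathbb E A_T$ with half the right side.*

Other ranges of $L$ and $\Delta$ follow by rescaling the loss and its argument.

To apply the theorem to (2), fix $D\ge4$ and let $r,T\to\infty$. Suppose a deterministic rule as above attains (2) at $(L,\Delta)=(1,1)$ and $(4,1)$. Then $u=\epsilon\sqrt T$ satisfies
$$
\frac1u+\frac u2\le\frac32+o(1),\qquad \frac1u+2u\le3+o(1).
$$
These inequalities force $u\to1$. The rule's worst case is therefore at least $(1-o(1))(\Delta+L/2)/\sqrt T$ at *every* point of $[1,D]^2$.

The theorem fails for the nuclear norm. With $L=1$, the rule in (5) achieves $\sqrt{2\Delta/T}$ for all $\Delta$. For any single $\epsilon$, the bound (4) exceeds this by a factor of at least $\frac12(D^{1/4}+D^{-1/4})$ at $\Delta=1$ or $\Delta=D$.

The next theorem gives the cost of an unknown gap for every norm and rank. It allows adaptive momentum and is proved in Appendix D.

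**Theorem 3.4.** *Fix a norm, $L>0$, and $T\ge\rho(4+\ln\rho)$.*

*(i) For every deterministic rule based on this norm, there are $\Delta>0$ and $\mathcal L\in\mathcal F(L,\Delta)$ with*
$$
A_T^2>\frac{2\rho}{11(4+\ln\rho)}\cdot\frac{L\Delta}T .
$$

*(ii) For every $\Delta>0$ and $\mathcal L\in\mathcal F(L,\Delta)$, Algorithm 1 satisfies*
$$
A_T^2\le\frac{16\rho}{1+\ln\rho}\cdot\frac{L\Delta}T .
$$

Thus (5) can be improved by a factor of order $1+\ln\rho$, and by no more.

We turn to the dependence on the horizon. The following bound holds even for the best iterate and is proved in Appendix E.

**Theorem 3.5.** *Let $r\ge2$, $\bar T\ge8$, and $J=\min\{\lfloor\sqrt{r/2}\rfloor,\lfloor\log_8\bar T\rfloor\}$. Consider a deterministic Frobenius-based rule that may depend on $L,\Delta,\bar T$ but not on the stopping time. There are $T\le\bar T$ and $\mathcal L\in\mathcal F(L,\Delta)$ with*
$$
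\min_{1\le t\le T}\|\nabla\mathcal L(\Theta_{t-1})\|_*^2>\frac J{96}\cdot\frac{L\Delta}T .
$$
*Conversely, some such rule guarantees $A_T^2\le2\min\{\sqrt r,\,1+\ln\bar T\}\,L\Delta/T$ for all $T\le\bar T$.*

These results concern adaptation to unknown constants. One may still ask whether richer feedback helps when the constants are known, especially under noise.

Fix $T$ and the batch sizes. Let $\mathcal P(L,\Delta,\sigma)$ contain the problems of all sizes that have $\mathcal L\in\mathcal F(L,\Delta)$ and satisfy Assumption 3.2 with $\kappa\sqrt r\le\sigma$. Let $\mathcal A$ be any finite set of schedules $(\alpha_t,\mu_t)_{t\le T}$, such as all those representable in floating point. A **hindsight rule** selects a member of $\mathcal A$ after seeing the whole problem and all $T$ samples. This covers every adaptive rule or line search with values in $\mathcal A$.

**Theorem 3.6.** *Let $B:(0,\infty)^3\to[0,\infty]$ be convex and upper semicontinuous. Suppose a hindsight rule guarantees $\mathbb EA_T\le B(z)$ on $\mathcal P(z)$ for every $z=(L,\Delta,\sigma)$. Then the same guarantee holds for a schedule drawn from one fixed distribution on $\mathcal A$, independently of the problem and the samples.*

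The proof is in Appendix F, and it loses no constant. The leading terms in [19, Theorems 3.3–3.5] are linear in $(L,\Delta,\kappa\sqrt r)$, so they have the required form. Tuned guarantees are covered by taking $B$ constant on an open box and infinite elsewhere. A bound such as $\sqrt{2L\Delta/T}$ for all $\Delta$ is not convex, which leaves room for the advantage of nuclear feedback.

## 4 Conclusions and Future Work

AdaGO's existing guarantees hold for every matrix norm, but the possible improvements depend strongly on the norm. In the setting of Theorem 3.3, Frobenius feedback is asymptotically no better than a constant stepsize. Nuclear feedback adapts to both the gap and the horizon. Without momentum it costs only one inner product, since $\|G_t\|_*=\langle G_t,\operatorname{Orth}(G_t)\rangle$.

These are worst-case statements, and they do not contradict the experiments in [19]. The lower bounds in Theorems 3.4 and 3.5 concern deterministic rules and exact gradients. We have not determined the sharp costs for randomized rules or in the noisy $T^{-1/4}$ regime. It also remains to find how large the rank must be before hindsight loses its advantage.

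## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] J. Bernstein, L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325.

[3] D. Carlson, E. Collins, Y.-P. Hsieh, L. Carin, V. Cevher. Preconditioned spectral descent for deep learning. *NeurIPS*, 2015.

[4] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[5] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. arXiv:2402.10898.

[6] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[7] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.

[8] F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon: a theoretical justification of empirical success. arXiv:2606.14560.

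[9] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. 2024.

[10] G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.

[11] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.

[12] A. Riabinin, A. Veprikov, A. Bolatov, M. Takáč, A. Beznosikov. Where does warm-up come from? Adaptive scheduling for norm-constrained optimizers. arXiv:2602.05813.

[13] W. Shen et al. On the convergence analysis of Muon. arXiv:2505.23737.

[14] H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD: a theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615.

[15] A. C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.

[16] G. Yuan. OptMuon: closed-loop orthogonalized momentum methods for stochastic optimization with zero-noise optimality. arXiv:2606.08783.

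[17] J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

[18] J. Zhang, T. Lin. The row normalization puzzle in Muon. arXiv:2609.39114.

[19] M. Zhang, Y. Liu, H. Schaeffer. AdaGrad meets Muon: adaptive stepsizes for orthogonal updates. arXiv:2509.02981.

[20] M. Zhang, Y. Liu, H. Schaeffer. Adam improves Muon: adaptive moment estimation with orthogonalized momentum. arXiv:2602.17080.

## Appendix A. Motivating Example: Hiding a Scale in the Rank

For $k\le r$, let
$$
y=\frac1k\sum_{i\le k}\Theta_{ii},\qquad \mathcal L_k(\Theta)=\frac{\sqrt k}2(y-1)^2 .
$$
The gradient has Frobenius norm $|y-1|$ and nuclear norm $\sqrt k\,|y-1|$. A nonzero orthogonal update changes $y$ by $\pm\alpha_t$, whatever $k$ is. A Frobenius-based rule therefore takes the same steps on all these losses, although $L=2\Delta=\sqrt k$.

Here the confusion is harmless, because the tuned stepsize $\sqrt{2\Delta/(LT)}$ does not depend on $k$. In Appendix C, one block supplies nearly all the curvature and another nearly all the gap. Rescaling the blocks separately then hides the ratio $\Delta/L$.

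## Appendix B. Useful Lemmas

For $f:\mathbb R\to\mathbb R$, the *scalar iteration* is
$$
u_t=\mu_tu_{t-1}+(1-\mu_t)f'(y_{t-1}),\qquad y_t=y_{t-1}-\alpha_t\operatorname{sgn}(u_t),\qquad y_0=u_0=0 .
$$
For a given schedule, its positions do not change when $f$ is multiplied by a positive constant.

**Lemma B.1.** *Let $W_1,\dots,W_J$ have nuclear norm one and occupy pairwise disjoint sets of rows and of columns. Let $f_j$ have an $\ell_j$-Lipschitz derivative and gap at most $\Delta_j$. Then $\mathcal L(\Theta)=\sum_jf_j(\langle W_j,\Theta\rangle)$ belongs to $\mathcal F(\sum_j\ell_j,\sum_j\Delta_j)$. Under (1), each $y^j_t=\langle W_j,\Theta_t\rangle$ follows the scalar iteration on $f_j$, and*
$$
\|G_t\|_*=\sum_j|f_j'(y^j_{t-1})|,\qquad
\langle G_s,G_t\rangle=\sum_j\|W_j\|_F^2\,f_j'(y^j_{s-1})f_j'(y^j_{t-1}).
$$

*Proof.* The gradient is $\sum_jf_j'(\langle W_j,\Theta\rangle)W_j$, which gives both formulas. Smoothness follows from $|\langle W_j,Z\rangle|\le\|Z\|_2$. The gaps add because the coordinates vary independently. Finally,
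$$
\operatorname{Orth}\Big(\sum_ju^jW_j\Big)=\sum_j\operatorname{sgn}(u^j)\operatorname{Orth}(W_j),
$$
and $\langle W_i,\operatorname{Orth}(W_j)\rangle$ is $1$ for $i=j$ and $0$ otherwise. ∎

**Lemma B.2.** *Let $y_0=0$, $y_t=y_{t-1}+\alpha_t$ and $F_0,\dots,F_\tau>0$, with $|F_t-F_{t-1}|\le\ell\alpha_t$ for $1\le t\le\tau$. There is a function $f$ with an $\ell$-Lipschitz derivative such that $f(0)=0$, $f'(y_t)=-F_t$, and*
$$
f(y_t)-f(y_{t-1})=\frac{\ell\alpha_t^2}4-\frac{(F_t-F_{t-1})^2}{4\ell}-\alpha_t\frac{F_{t-1}+F_t}2,
$$
$$
\min f\ge\min_{0\le t\le\tau}\Big(f(y_t)-\frac{F_t^2}{2\ell}\Big).
$$

*Proof.* Set $f'(y)=\min_t(\ell|y-y_t|-F_t)$ for $y\ge0$, and $f'(y)=-F_0$ for $y<0$. By the hypothesis, only the two adjacent terms matter on $[y_{t-1},y_t]$. There $f'$ rises from $-F_{t-1}$ with slope $\ell$, then falls to $-F_t$ with slope $-\ell$. Integration gives the increment formula.

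On the rising piece that starts at $y_t$, including the final unbounded one, $f\ge f(y_t)-F_t^2/(2\ell)$. On a falling piece, $f$ is concave and is smallest at an endpoint. For $y<0$ we have $f>0$. The minimum is attained because $f$ is coercive. ∎

The next lemma prevents a rule from freezing a block by making its momentum exactly zero.

**Lemma B.3.** *Fix a constant momentum $\mu$ and $0<\delta<1/2$. Let $x_t$ follow the scalar iteration on $h$, where $\alpha_t$ is a given measurable function of a seed and of $h'(x_0),\dots,h'(x_{t-1})$. There is a fixed $h$, with $1-\delta\le h''\le1$ and gap at most $\delta$, such that almost surely*
$$
\sum_{t=0}^\tau|h'(x_t)|\ge\frac{1-\delta}2\sum_{t=1}^\tau\alpha_t\qquad\text{for all }\tau\le T .
$$

*Proof.* Enumerate the open intervals with rational endpoints as $I_1,I_2,\dots$. Choose $\phi_k\in C^1$ positive on $I_k$ and zero elsewhere, with $|\phi_k|,|\phi_k'|\le2^{-k-1}\delta$. For independent uniform $\xi_k\in[0,1]$, set
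$$
h'(x)=(1-\delta/2)x+\sum_k\xi_k\phi_k(x).
$$
Then $1-\delta\le h''\le1$, and the gap is at most $h'(0)^2/(2(1-\delta))\le\delta$.

Let $K=\mathbb Q(\mu)$, a countable field. Fix $t$ and $k$, and condition on the seed and on all $\xi_i$ with $i\ne k$. The event that $t$ is the first time the run visits $I_k$ does not depend on $\xi_k$. On this event, neither do $x_t$ and the earlier derivatives. Since $\phi_k(x_t)>0$, the value $h'(x_t)$ lies in the countable $K$-span of those derivatives with probability zero.

Every newly visited point is a first visit to some $I_k$. Hence, almost surely, the values of $h'$ at the distinct visited points are linearly independent over $K$. By Fubini's theorem, we can fix $h$ so that this holds for almost every seed.

Each $u_t$ with $t\ge1$ combines these values with nonnegative coefficients in $K$, not all zero. Thus $u_t\ne0$ and $|x_t-x_{t-1}|=\alpha_t$. It follows that $|h'(x_{t-1})|+|h'(x_t)|\ge(1-\delta)\alpha_t$, and summing proves the claim. ∎

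## Appendix C. Proof of Theorem 3.3

**Choosing $\epsilon$.** Put
$$
\epsilon_-=\sqrt{\frac{2\delta}{DT}},\qquad \epsilon_+=\sqrt{\frac{2D}{\delta T}},\qquad g_0=\frac{1-2\delta}{\epsilon_+T}.
$$
Consider a reference run in which $x_t$ follows the scalar iteration on $h$ and the rule is shown
$$
\langle G_s,G_t\rangle=(1-\delta)^2h'(x_{s-1})h'(x_{t-1})+g_0^2. \tag{6}
$$
Choose $h$ by Lemma B.3, with $\delta/D$ in place of $\delta$. Write $S_\tau=\sum_{t\le\tau}\alpha_t$ for this run, and let $\bar\alpha$ be a median of $S_{T-1}/T$. Let $\epsilon$ be the point of $[\epsilon_-,\epsilon_+]$ nearest to $\bar\alpha$. It does not depend on $L$ or $\Delta$.

**The loss.** Given $L,\Delta\in[1,D]$, set $g=(1-2\delta)\Delta/(\epsilon T)$. Then $1\le g/g_0\le D^2/\delta$.

Let $k=\lfloor r/2\rfloor\ge D^4/\delta^2$. The Euclidean norms of probability vectors in $\mathbb R^k$ fill the interval $[k^{-1/2},1]$. Hence there are nonnegative diagonal matrices $W_1,W_2$, with disjoint supports and nuclear norm one, such that
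$$
\|W_1\|_F=1/L,\qquad \|W_2\|_F=g_0/g .
$$
Define
$$
f(y)=-gy+\frac{\delta L}2(y-\epsilon T)_+^2,\qquad
\mathcal L(\Theta)=(1-\delta)L\,h(\langle W_1,\Theta\rangle)+f(\langle W_2,\Theta\rangle).
$$
This loss is convex, and Lemma B.1 gives smoothness constant $L$. Since $g^2\le\Delta^2D/(2\delta T)$, its gap is at most
$$
\frac{L\delta}D+g\epsilon T+\frac{g^2}{2\delta L}
\le\delta\Delta+(1-2\delta)\Delta+\frac{D^2}{4\delta^2T}\Delta\le\Delta .
$$

**The trajectory.** While the second coordinate is at most $\epsilon T$, its derivative is $-g$, so the true inner products equal (6). By induction, the first $\tau$ steps agree with the reference run whenever $S_{\tau-1}\le\epsilon T$. The quantity $A_T$ is the sum of the two blocks' contributions. We bound them on two events.

1. If $S_{T-1}\le\epsilon T$, the second block contributes $g=(1-2\delta)\Delta/(\epsilon T)$.
2. If $S_{T-1}\ge\epsilon T$, apply Lemma B.3 at the first $\tau$ with $S_\tau\ge\epsilon T$. The first block contributes at least $(1-\delta)^2L\epsilon/2\ge(1-2\delta)L\epsilon/2$.

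Suppose the rule is deterministic. There are three cases.

- If $\epsilon=\bar\alpha$, both events occur.
- If $\bar\alpha<\epsilon=\epsilon_-$, the first occurs, and $L\epsilon/2\le\delta\Delta/(\epsilon T)$.
- If $\bar\alpha>\epsilon=\epsilon_+$, the second occurs, and $\Delta/(\epsilon T)\le\delta L\epsilon/2$.

The claim follows because $(1-2\delta)/(1+\delta)\ge1-3\delta$. For a randomized rule, each event used has probability at least $1/2$, which gives half the bound. ∎

## Appendix D. Proof of Theorem 3.4

By rescaling the loss, assume $L=1$.

**Part (i).** Put
$$
Q=\frac{2\rho}{11(4+\ln\rho)},\qquad H=\frac{2T}{4+\ln\rho},\qquad N=11H .
$$
Then $2\rho\le H\le T/2$ and $QTN=\rho H^2$. Suppose, for a contradiction, that
$$
(TA_T)^2\le QT\Delta\qquad\text{for all }\Delta>0\text{ and }\mathcal L\in\mathcal F(1,\Delta). \tag{7}
$$

Define a reference run by $y_0=0$, $y_t=y_{t-1}+\alpha_t$ and $F_t=1+y_t/N$. The rule is shown
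$$
\Big\|\sum_sc_sG_s\Big\|=\Big|\sum_sc_sF_{s-1}\Big| .
$$
Suppose $\|W\|_*=1$ and $\|W\|f'(y_t)=-F_t$ for $t\le\tau$. Then the true run on $f(\langle W,\Theta\rangle)$ visits $y_0,\dots,y_\tau$. Indeed, the rule sees the same numbers, and the scalar momentum stays negative. We apply this with two choices of $W$. Write $Y_\tau=\sum_{t=0}^\tau F_t$.

*The observed norms must grow exponentially.* Fix $\tau\le T-1$ and take $\|W\|=1/\rho$. Let
$$
f'(y)=\begin{cases}-\rho,&y\le0,\\ -\rho(1+y/N),&0\le y\le y_\tau,\\ -\rho F_\tau+y-y_\tau,&y\ge y_\tau.\end{cases}
$$
Since $N\ge\rho$, this derivative is $1$-Lipschitz. The gap is
$$
\frac{\rho N}2(F_\tau^2-1)+\frac{\rho^2F_\tau^2}2\le\rho NF_\tau^2 .
$$
Also $TA_T\ge\rho Y_\tau$, so (7) gives
$$
Y_\tau\le HF_\tau\qquad(0\le\tau\le T-1). \tag{8}
$$
Thus $Y_{\tau-1}\le(1-1/H)Y_\tau\le e^{-1/H}Y_\tau$. Since $Y_{\lfloor H\rfloor}\ge H$, we obtain
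$$
Y_{T-1}\ge He^{(T-1-H)/H}\ge He^{T/H-2}=H\sqrt\rho. \tag{9}
$$

*The same norms arise from a loss with a small gap.* Now take $\|W\|=1$. Apply Lemma B.2 with $\ell=1$ to $y_0,\dots,y_{T-1}$, which is allowed because $F_t-F_{t-1}=\alpha_t/N$. Write $\bar F_t=(F_{t-1}+F_t)/2\le F_t$. Using $N\ge3$ and then $(\alpha_t-5\bar F_t)^2\ge0$,
$$
f(y_t)-f(y_{t-1})\ge\frac{\alpha_t^2}5-\alpha_t\bar F_t
\ge\alpha_t\bar F_t-5\bar F_t^2
\ge\frac N2(F_t^2-F_{t-1}^2)-5F_t^2 .
$$
By (8), $\sum_{t\le\tau}F_t^2\le F_\tau Y_\tau\le HF_\tau^2$. Therefore, for every $\tau\le T-1$,
$$
f(y_\tau)-\frac{F_\tau^2}2\ge-\frac N2+\frac{N-10H-1}2F_\tau^2\ge-\frac N2 .
$$
This loss has gap at most $N/2$, and $TA_T=Y_{T-1}$. Now (7) gives $Y_{T-1}^2\le\rho H^2/2$, contradicting (9).

**Part (ii).** Write $g_t=\|G_t\|_*$, $\alpha_0=0$ and $\theta=\Lambda/T\le1/2$. Algorithm 1 satisfies
$$
\theta g_t/\rho\le\alpha_t-\alpha_{t-1}\le\theta g_t. \tag{10}
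$$

We first bound the total step length. By (10), $\alpha_t^2-\alpha_{t-1}^2\le2\theta\alpha_tg_t$. Put $U_\tau=2\Delta+\sum_{t\le\tau}\alpha_t^2$. Summing and using (3) gives
$$
U_\tau-U_{\tau-1}=\alpha_\tau^2\le\theta U_\tau .
$$
Since $1-\theta\ge4^{-\theta}$ on $[0,1/2]$, we have $U_T\le2\Delta\,4^\Lambda$. By Cauchy–Schwarz,
$$
\sum_{t\le T}\alpha_t\le2^\Lambda\sqrt{2\Delta T}. \tag{11}
$$

Fix $a>0$. The weights $w_t=1/\max\{a,\alpha_t\}$ are positive, nonincreasing and at most $1/a$. Summation by parts in (3) gives
$$
\sum_tw_t\big(\alpha_tg_t-\alpha_t^2/2\big)\le\Delta/a .
$$
Since $w_t\alpha_t=\min\{1,\alpha_t/a\}$, it follows that
$$
\sum_tg_t\le\frac\Delta a+\frac12\sum_t\alpha_t+\sum_t\Big(1-\frac{\alpha_t}a\Big)_+g_t .
$$
By (10), the last sum is at most
$$
\frac\rho\theta\sum_t\Big(1-\frac{\alpha_t}a\Big)_+(\alpha_t-\alpha_{t-1})
\le\frac\rho\theta\int_0^a\Big(1-\frac sa\Big)ds=\frac{\rho a}{2\theta}.
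$$
Choosing $a=\sqrt{2\theta\Delta/\rho}$ and using (11) yields
$$
TA_T\le\sqrt{2\Delta T}\,\big(\sqrt{\rho/\Lambda}+2^{\Lambda-1}\big).
$$
Finally, $\rho=e^{2\Lambda-1}$, so
$$
\frac{\Lambda4^\Lambda}\rho=e\Lambda e^{-(2-\ln4)\Lambda}\le\frac1{2-\ln4}<4 .
$$
Thus $2^{\Lambda-1}\le\sqrt{\rho/\Lambda}$ and $A_T^2\le8\rho\Delta/(\Lambda T)$, as claimed. ∎

## Appendix E. Proof of Theorem 3.5

**Lower bound.** Rescale so that $L=\Delta=1$, and put $Q=J/96$. Suppose that $\min_{t\le T}\|G_t\|_*^2\le Q/T$ for all $T\le\bar T$ and all losses in $\mathcal F(1,1)$.

We construct $f_1,\dots,f_J$ during a reference run of $J$ scalar iterations. The rule is shown
$$
\langle G_s,G_t\rangle=J^{-2}\sum_{j=1}^Jf_j'(y^j_{s-1})f_j'(y^j_{t-1}). \tag{12}
$$
Write $S_\tau=\sum_{t\le\tau}\alpha_t$ and $V_\tau=\sum_{t\le\tau}\alpha_t^2$. Let $\tau_j$ be the first $\tau\le\bar T$ with
$$
2^{-j}S_\tau-V_\tau/8>1/4, \tag{13}
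$$
or $\bar T$ if there is none.

In iterations $1,\dots,\tau_j$, coordinate $j$ reports the derivative $-2^{-j}$. Its query points are therefore $S_0,\dots,S_{\tau_j-1}$. Once $\alpha_{\tau_j}$ is chosen, define $f_j$ by applying Lemma B.2 to these points with $\ell=1/2$. From then on, coordinate $j$ reports the true derivative of $f_j$. Since (13) fails before $\tau_j$, the gap of $f_j$ is at most $1/4+4^{-j}\le1/2$.

For each $i\le J$, define
$$
\mathcal L_i(\Theta)=f_i(\langle W_i,\Theta\rangle)+\frac1J\sum_{j\ne i}f_j(\langle W_j,\Theta\rangle).
$$
Here $W_i$ has $J^2$ diagonal entries equal to $J^{-2}$, and every other $W_j$ has one diagonal entry equal to $1$. The supports can be disjoint because $J^2+J-1\le r$.

By Lemma B.1, each $\mathcal L_i$ lies in $\mathcal F(1,1)$ and produces the inner products (12). It therefore reproduces the reference run. Its first $\tau_i$ gradients have nuclear norm at least $2^{-i}$, so the assumed guarantee gives
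$$
\tau_i\le Q4^i<8^J\le\bar T .
$$
In particular, (13) holds at $\tau=\tau_j$ for every $j$.

Set $a_t=\alpha_t/(2+V_t)$. Then
$$
\sum_ta_t^2\le\sum_t\Big(\frac1{2+V_{t-1}}-\frac1{2+V_t}\Big)\le\frac12,
$$
and (13) gives
$$
2^{-j}\sum_{t\le\tau_j}a_t\ge\frac{2^{-j}S_{\tau_j}}{2+V_{\tau_j}}>\frac18 .
$$
Let $w_t=\sum_j2^{-j}\mathbf 1\{t\le\tau_j\}$. These weights satisfy
$$
\sum_tw_t^2=\sum_{i,j}2^{-i-j}\min\{\tau_i,\tau_j\}\le Q\sum_{i,j}2^{-|i-j|}\le3QJ .
$$
Cauchy–Schwarz now gives the contradiction
$$
\frac J8<\sum_ta_tw_t\le\sqrt{\frac{3QJ}2}=\frac J8 .
$$

**Upper bound.** The factor $2\sqrt r$ is (5). For the other factor, use no momentum and
$$
\alpha_t^2=\frac{2\Delta}{Lt(1+\ln\bar T)} .
$$
Then $\frac L2\sum_{t\le\bar T}\alpha_t^2\le\Delta$. The steps decrease, so (3) gives $T\alpha_TA_T\le2\Delta$. Hence $A_T^2\le2(1+\ln\bar T)L\Delta/T$. Use whichever of the two rules has the smaller factor. ∎

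## Appendix F. Proof of Theorem 3.6

For a schedule $a\in\mathcal A$ and a problem $P$, let $X(a,P)$ be the random value of $A_T$, and put $\bar X(a,P)=\mathbb EX(a,P)$. The variable $X(a,P)$ is bounded, since every true gradient along the run has nuclear norm at most $\|\nabla\mathcal L(0)\|_*+L\sum_t\alpha_t$.

**Direct sums.** Given problems $P_j$ and weights $w_j>0$, place their variables in the diagonal blocks $\Theta^{(j)}$ of one matrix. Use the loss $\sum_jw_j\mathcal L_j(\Theta^{(j)})$ and the block-diagonal stochastic gradient with blocks $w_jG_t^{(j)}$. Since $\|\Theta^{(j)}\|_2\le\|\Theta\|_2$, this problem has constants
$$
L=\sum_jw_jL_j,\qquad \Delta=\sum_jw_j\Delta_j,\qquad \kappa^2=\sum_jw_j^2\kappa_j^2,\qquad r=\sum_jr_j .
$$
Orthogonalization acts on each block separately and ignores positive weights. Under any schedule, each block therefore follows the run it would follow alone. Nuclear norms add over blocks, so
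$$
X(a,P)=\sum_jw_jX(a,P_j). \tag{14}
$$

**A finite game.** Suppose no distribution $\pi$ on $\mathcal A$ has the stated guarantee. Then the relatively open sets
$$
\Big\{\pi:\sum_a\pi_a\bar X(a,P)>B(z)\Big\},\qquad P\in\mathcal P(z),\quad B(z)<\infty,
$$
cover the simplex. Take a finite subcover, indexed by problems $P_i$ with parameters $z_i=(L_i,\Delta_i,\sigma_i)$. By compactness,
$$
\min_\pi\max_i\Big(\sum_a\pi_a\bar X(a,P_i)-B(z_i)\Big)>0 .
$$
Von Neumann's minimax theorem for finite games gives a probability vector $p$ with
$$
c:=\min_a\sum_ip_i\bar X(a,P_i)>\sum_ip_iB(z_i)\ge B(\bar z),\qquad \bar z=\sum_ip_iz_i. \tag{15}
$$
The last inequality uses convexity. Discard the indices with $p_i=0$.

**One problem for all schedules.** Let $P^N$ be the direct sum that contains $N_i=\lceil Np_i\sigma_i/r_i\rceil$ copies of each $P_i$. Each copy has weight $p_i/N_i$ and its own independent samples. We may take $\kappa_i^2=\sigma_i^2/r_i$. As $N\to\infty$,
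$$
\kappa^2r=\Big(\sum_i\frac{p_i^2\sigma_i^2}{r_iN_i}\Big)\Big(\sum_iN_ir_i\Big)\longrightarrow\Big(\sum_ip_i\sigma_i\Big)^2 .
$$
Hence $P^N\in\mathcal P(z^N)$ with $z^N\to\bar z$.

The set $\mathcal A$ is finite. By (14) and the law of large numbers for bounded variables,
$$
\mathbb E\min_{a\in\mathcal A}X(a,P^N)\longrightarrow c .
$$
The hindsight guarantee bounds the left side by $B(z^N)$. Upper semicontinuity then gives $c\le B(\bar z)$, contradicting (15). ∎
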